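# Optimal Designs on Riemannian Manifolds with a Vanishing Ambient Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal designs on a manifold are computed from a model with two penalties, one intrinsic and one inherited from the ambient space. The ambient penalty is often given a small weight and regarded as a numerical device. We determine the limit of the D-optimal design as this weight tends to zero. For Matérn kernels, the limit is independent of the embedding exactly when the manifold has dimension at most four. In dimensions two and three it is not determined by the local geometry. From dimension four on, D-optimal and G-optimal designs converge to the same explicit density, which in dimension four involves only the scalar curvature. On any manifold of dimension five or more, a suitable isometric embedding brings the limit arbitrarily close to any prescribed design. For the Gaussian kernel, the embedding already matters on surfaces, and from dimension three on the design can collapse to finitely many points.

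## 1 Introduction

When labels are expensive and the covariates lie on a manifold, an experimenter would like the geometry of that manifold to decide which points are labeled. The manifold regularization model of Belkin et al. (2006) offers a way to do this. It penalizes the Dirichlet energy of the regression function with a weight $\lambda_I$, and its squared norm in an ambient reproducing kernel Hilbert space (RKHS) with a weight $\lambda_A$. He (2010) and Chen et al. (2010) applied the D and G criteria to this model, and Li and Del Castillo (2019) formulated the problem for continuous designs on a Riemannian manifold.

In the theory of Li and Del Castillo, both penalties are absorbed into one fixed matrix. In their experiments, $\lambda_A$ is set to $0.01$ to stabilize the computation. One might expect a small $\lambda_A$ to leave a design that reflects only the intrinsic geometry. However, one cannot simply take $\lambda_A=0$, because in dimension two or more the Dirichlet energy does not control point values (see Nadler et al., 2009).

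As an example, a product of circles and a product of ellipses with the same perimeters are the same flat torus, and only the ambient penalty can tell them apart. This leads to our question: as $\lambda_A\to0$, does the optimal design forget how the manifold was embedded, and where does it put its mass?

To our knowledge this limit has not been studied. The closest results concern other models. Bloom et al. (2010) identified the limit of unregularized polynomial designs as the degree grows. Gao et al. (2019) built curvature into a landmarking rule by reweighting the kernel. Aldana et al. (2020) maximized a related functional determinant over potentials on an interval. Rosa et al. (2023) showed that intrinsic and ambient Matérn priors have the same contraction rates, so those rates do not detect the embedding.

We obtain four results for a manifold of dimension $m$, the first three with an ambient Matérn kernel: a) for $m\ge4$, we give the limit of the D-optimal and G-optimal designs in closed form, and for $m=4$ its density is $(c+\lambda_IS/6)_+$, where $S$ is the scalar curvature; b) for $m\ge5$, the limits arising from isometric embeddings of any one manifold are dense among all designs; c) for $m=2,3$, the D-optimal design has an intrinsic limit, which no local formula describes; d) for the Gaussian kernel, the two tori above have different limits in every dimension $m\geq2$.

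Section 2 sets up the model. Section 3 treats dimensions four and higher, and Section 4 treats dimensions two and three. Section 5 gives examples, including the result for the Gaussian kernel, and Section 6 concludes. The auxiliary propositions are proved in the Supplementary Material.

## 2 Regularized Designs on Manifolds

### 2.1 Model and Design Criteria

Let $\mathcal M\subset\mathbb R^D$ be a smooth, closed, connected submanifold of dimension $m\ge2$, scaled so that its Riemannian volume $\mu$ has mass one. Let $\Delta\ge0$ be its Laplace–Beltrami operator, $\mathrm{II}$ its second fundamental form, and $\vec H=\operatorname{Tr}\mathrm{II}$. The Gauss equation gives $S=|\vec H|^2-|\mathrm{II}|^2$. We fix $\lambda=\lambda_I>0$ and let $\varepsilon=\lambda_A$ tend to zero.

A design is a probability measure $\xi$ on $\mathcal M$, and convergence of designs means weak convergence. Let $\mathcal H_K$ be the RKHS of an ambient kernel $K$ restricted to $\mathcal M$. For the kernels considered here, it is continuously and densely included in $H^1(\mathcal M)\cap C(\mathcal M)$. Define

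$$Q_\xi(f)=\int f^2\,d\xi+\lambda\int|\nabla f|^2\,d\mu+\varepsilon\|f\|_K^2. \tag{1}$$

The matrix of $Q_\xi$ in an orthonormal basis of $\mathcal H_K$ is the information matrix $M_{Lap}$ of Li and Del Castillo (2019), with that basis as the feature vector. Their prediction variance, with $\sigma^2=1$, is

$$d(x,\xi)=\max_{f\ne0}\frac{f(x)^2}{Q_\xi(f)}=\max_f\,\{2f(x)-Q_\xi(f)\}. \tag{2}$$

Let $A_\xi$ be the trace-class operator that represents $\int f^2d\xi$ in the inner product given by the two penalties. The log-determinant of the information matrix, less that of the penalty, is
$$\Phi(\xi)=\log\det(I+A_\xi).$$
A *D-optimal* design maximizes $\Phi$, and a *G-optimal* design minimizes $\max_xd(x,\xi)$. Both exist by weak continuity. The D-optimal design, denoted $\xi_\varepsilon$, is unique, since $\log\det$ is strictly concave and $A_\xi$ determines $\xi$. We assume no equivalence between the two criteria.

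For designs $\xi$ and $\eta$, let $X(\xi,\eta)$ represent $\int f^2d(\xi-\eta)$ in the inner product $Q_\eta$. Then $\Phi(\xi)-\Phi(\eta)=\log\det(I+X)$ and $\operatorname{Tr}X=\int d(\cdot,\eta)\,d(\xi-\eta)$. With $\varphi(t)=t-\log(1+t)\ge0$, this gives

$$\Phi(\xi)-\Phi(\eta)=\int d(\cdot,\eta)\,d(\xi-\eta)-\operatorname{Tr}\varphi\big(X(\xi,\eta)\big). \tag{3}$$

### 2.2 Ambient Matérn Kernels

Fix a smoothness $\nu>0$ and an inverse range $\kappa>0$, and put $s=\nu+m/2>1$. Unless stated otherwise, $K$ is the Matérn kernel of the Euclidean distance, normalized as

$$K(x,y)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-\kappa^2t}(4\pi t)^{-m/2}e^{-|x-y|^2/4t}\,dt. \tag{4}$$

Write $\langle t\rangle=\kappa^2+t$, $\Lambda=(\kappa^2+\Delta)^{1/2}$ and $\|f\|_a=\|\Lambda^af\|_{L^2}$. Set

$$F(t)=\frac1{1+\lambda t+\varepsilon\langle t\rangle^s},\qquad \mathcal I[f]=\frac{(4\pi)^{-m/2}}{\Gamma(m/2)}\int_0^\infty f(t)\,t^{m/2-1}dt,\qquad B=\mathcal I[F^2].$$

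Let $k_x(y)=k_y(x)$ be the integral kernel of $F(\Delta)$. Constants $C$ do not depend on $\varepsilon$, and all error terms are uniform in $x$.

## 3 Curvature Theorem on Manifolds

Define

$$\Omega=\frac{3\nu|\vec H|^2+(m+2-2\nu)S}{3m(m+2)},\qquad U=\frac S6+\frac{s(m-4)}2\,\Omega. \tag{5}$$

Two auxiliary results are needed. The first compares the ambient norm with an intrinsic one. Its assertion that $\mathcal H_K=H^s$ is known (see Rosa et al., 2023).

**Proposition 1.** *We have $\mathcal H_K=H^s(\mathcal M)$ with equivalent norms, and*
$$\|f\|_K^2=\|f\|_s^2-\langle Wf,f\rangle_{L^2},$$
*where $W$ is a symmetric classical pseudodifferential operator of order $2s-2$. The mean of its principal symbol over the unit cosphere at $x$ is $s[(\nu+1)\Omega(x)-S(x)/6]$.*

**Proposition 2.** *Let $m\ge4$. Then $B\to\infty$. For every continuous function $\psi$ and every continuous probability density $\rho$,*

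$$\int k_x^2\,\psi\,d\mu=B\psi(x)+o(B), \tag{6}$$

$$d(x,\rho\mu)=2k_x(x)-Q_{\rho\mu}(k_x)+o(B)=\mathcal I[F]+B\big[1+\lambda U(x)-\rho(x)\big]+o(B). \tag{7}$$

In (7), curvature and sampling affect the variance at the same order, and both act locally. An optimal design should therefore spend its mass leveling the highest values of $U$. The next theorem shows that it does, although the competing designs need not have densities.

**Theorem 1 (Curvature Theorem).** *Let $m\ge4$, and put $\rho^*=(c+\lambda U)_+$, where $c$ is the unique constant for which $\int\rho^*d\mu=1$. As $\varepsilon\to0$, the D-optimal design and every choice of G-optimal designs converge to $\rho^*\mu$. For $m=4$,*
$$\rho^*=\Big(c+\frac{\lambda}{6}S\Big)_+,$$
*whatever the embedding and the parameters $\nu,\kappa$.*

**Proof**

Put $\eta=\rho^*\mu$ and $\gamma=\mathcal I[F]+B(1-c)$. By (7),
$$d(x,\eta)=\gamma+B\min\{c+\lambda U(x),0\}+o(B).$$
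Hence
$$\max_xd(x,\eta)=\gamma+o(B),\qquad\int d(\cdot,\eta)\,d\eta=\gamma+o(B). \tag{8}$$

For a design $\xi$, let $\widetilde\xi(x)=B^{-1}\int k_x^2\,d\xi\ge0$. The symmetry of $k$ and (6) give, for continuous $\psi$ and uniformly in $\xi$,
$$\int\psi\,\widetilde\xi\,d\mu=\int\psi\,d\xi+o(1). \tag{9}$$

**(1) G-optimal designs.** Take $f=k_x$ in (2). By (6) and (7), uniformly in $\xi$,
$$\begin{aligned}d(x,\xi)&\ge2k_x(x)-Q_\eta(k_x)-\int k_x^2\,d(\xi-\eta)\\&=\gamma+B\big[c+\lambda U(x)-\widetilde\xi(x)\big]+o(B).\end{aligned}$$
If $\xi$ is G-optimal, the left side is at most $\gamma+o(B)$ by (8). Thus $\widetilde\xi\ge c+\lambda U-o(1)$. Since also $\widetilde\xi\ge0$, we get $\widetilde\xi\ge\rho^*-o(1)$. By (9), every limit point of G-optimal designs dominates $\eta$. Both measures have mass one, so they are equal.

**(2) D-optimal designs.** Let $X=X(\xi_\varepsilon,\eta)$. Since $\Phi(\xi_\varepsilon)\ge\Phi(\eta)$, equations (3) and (8) imply
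$$\operatorname{Tr}\varphi(X)=o(B). \tag{10}$$

Let $R$ be $F(\Delta)$ regarded as a map from $L^2$ to $(\mathcal H_K,Q_\eta)$. Proposition 1 gives $Q_\eta(f)\le C\langle F(\Delta)^{-1}f,f\rangle$, so $R^*R\le CF(\Delta)$. For continuous $\psi$, consider
$$Y=R\psi R^*=\int\psi(x)\,k_x\otimes k_x\,d\mu(x).$$
Its operator norm is $O(1)$. Its Hilbert–Schmidt norm satisfies $\|Y\|_{HS}^2\le C\operatorname{Tr}F(\Delta)^2=O(B)$, by (6).

For all $t>-1$ we have $|t|\le C(\sqrt{\varphi(t)}+\varphi(t))$. Computing the trace in an eigenbasis of $X$, and using Cauchy–Schwarz and (10), we obtain
$$|\operatorname{Tr}XY|\le C\sqrt{\operatorname{Tr}\varphi(X)}\,\|Y\|_{HS}+C\operatorname{Tr}\varphi(X)\,\|Y\|=o(B).$$
On the other hand, (9) gives
$$\operatorname{Tr}XY=B\int\psi\,(\widetilde\xi_\varepsilon-\widetilde\eta)\,d\mu=B\int\psi\,d(\xi_\varepsilon-\eta)+o(B).$$
Therefore $\xi_\varepsilon\to\eta$. ∎

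By (7) and (8), the maximum variance of the uniform design exceeds that of $\rho^*\mu$ by $B(\max\rho^*-1+o(1))$. This gap diverges unless $U$ is constant, although it is small relative to the variance itself.

For $m\ge5$, the mean curvature enters (5) with a positive coefficient. We now show that it can override the intrinsic geometry entirely.

**Theorem 2 (Embedding Theorem).** *Let $(\mathcal M,g)$ be any closed connected Riemannian manifold of volume one and dimension $m\ge5$, and fix $\lambda,\nu,\kappa$. For every smooth probability density $\rho$ and every $\delta>0$, there is a smooth isometric embedding of $\mathcal M$ in a Euclidean space for which $\sup|\rho^*-\rho|<\delta$.*

**Proof**

We use the embedding theorem in the following form (Nash, 1956; Günther, 1989). The metric $g/2$ is induced by a smooth embedding $u$ such that, whenever $g_L\to g/2$ in $C^\infty$, the metrics $g_L$ are eventually induced by smooth embeddings $u_L$ with $u_L\to u$ in $C^2$. The other half of the metric will come from spirals of the kind introduced by Nash (1954).

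Fix an isometric embedding $\iota$ of $(\mathcal M,g)$ in $\mathbb R^D$. Choose finitely many nodes $\omega_j\in\mathbb R^D$ and weights $w_j>0$ that reproduce the standard Gaussian moments up to order four, for instance a product Gauss–Hermite rule. The functions $\ell_j=\omega_j\cdot\iota$ satisfy
$$\sum w_j=1,\qquad\sum w_j\,d\ell_j^2=g,\qquad\sum w_j|\nabla\ell_j|^4=m(m+2).$$

For a smooth function $f$ and large $L$, put
$$a=\Big(\frac12+\frac f{L^2}\Big)^{1/2},\qquad\Psi_L=\Big(\frac{\sqrt{w_j}}L\,a\,e^{iL\ell_j}\Big)_j.$$
The map $\Psi_L$ induces the metric $a^2g+L^{-2}da^2$, which tends to $g/2$ in $C^\infty$. Let $u_L$ induce $g_L=g-a^2g-L^{-2}da^2$. Then $(u_L,\Psi_L)$ is an isometric embedding of $(\mathcal M,g)$.

Its mean curvature vector is $-\Delta(u_L,\Psi_L)$. All derivatives of $a$ are $O(L^{-2})$, so
$$\begin{aligned}|\vec H|^2&=|\Delta u_L|^2+\sum w_j\Big[\big(La|\nabla\ell_j|^2+L^{-1}\Delta a\big)^2+\big(a\Delta\ell_j-2\nabla a\cdot\nabla\ell_j\big)^2\Big]\\&=m(m+2)\Big(\frac{L^2}2+f\Big)+|\Delta u|^2+\frac12\sum w_j(\Delta\ell_j)^2+o(1)\end{aligned}$$
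as $L\to\infty$. By (5),
$$\lambda U=c_L+\tfrac12\lambda s\nu(m-4)f+h+o(1),$$
where $c_L$ is a constant and the smooth function $h$ depends on neither $f$ nor $L$. Choose $f$ so that the two middle terms add up to $\rho$. The normalization of $\rho^*$ forces $c+c_L\to0$, so $\rho^*\to\rho$ uniformly. ∎

## 4 Convergence Analysis in Dimensions Two and Three

For $m\le3$ the quantity $B$ stays bounded, and sampling no longer acts locally. Let
$$\mathcal D(f)=\int(f^2+\lambda|\nabla f|^2)\,d\mu.$$
For a finite-dimensional space $E\subset H^1\cap C(\mathcal M)$, let $X_E(\xi)$ be the matrix of $\int f^2d(\xi-\mu)$ in a $\mathcal D$-orthonormal basis of $E$. Since $\mathcal M$ is connected, $I+X_E(\xi)$ is positive definite. Define
$$\mathcal E(\xi)=\sup_E\operatorname{Tr}\varphi(X_E(\xi))\in[0,\infty].$$

With $p_t$ the heat kernel of $\mathcal M$, also define
$$b_0(x)=\int_0^\infty e^{-t}\big[p_{\lambda t}(x,x)-(4\pi\lambda t)^{-m/2}\big]\,dt. \tag{11}$$
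This is the regularized diagonal of the Green function of $1+\lambda\Delta$, an analogue of the Robin mass (see Okikiolu, 2008). Both $\mathcal E$ and $b_0$ depend only on the metric and $\lambda$.

**Proposition 3.** *If $m\le3$, then $d(x,\mu)-\mathcal I[F]\to b_0(x)$ uniformly.*

**Proposition 4.** *Let $m\le3$, and let $K$ be any continuous kernel as in Section 2.1. Suppose that $d(\cdot,\mu)-c_\varepsilon\to b$ uniformly, for some constants $c_\varepsilon$. Then $\int b\,d\xi-\mathcal E(\xi)$ has a unique maximizer, and $\xi_\varepsilon$ converges to it. The maximizer is $\mu$ if and only if $b$ is constant.*

**Theorem 3 (Intrinsic Limit Theorem).** *For $m=2,3$, the D-optimal design converges to a limit that depends only on the metric and $\lambda$. The limit is uniform if and only if $b_0$ is constant. Consequently, for any closed connected Riemannian manifold of dimension $m\geq 2$, the limiting D-optimal design is the same for all smooth isometric embeddings if and only if $m\le4$.*

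**Proof**

Proposition 3 allows us to apply Proposition 4 with $b=b_0$, which proves the first two statements. The case $m=4$ is contained in Theorem 1. For $m\ge5$, apply Theorem 2 to two different densities. ∎

## 5 Examples

### 5.1 The Torus and the Klein Bottle

Let $\mathcal M$ be the product of a torus of revolution, with radii $r_0>r$, and a round two-sphere chosen to make the volume one. If $v$ is the angle around the tube, Theorem 1 gives
$$\rho^*=\Big(c+\frac{\lambda\cos v}{3r(r_0+r\cos v)}\Big)_+,$$
where the curvature of the sphere has been absorbed into $c$. The second term has mean zero. Hence the limiting design leaves a band around the inner equator unsampled exactly when $\lambda>3r(r_0-r)$.

No such formula holds in lower dimensions. Consider the flat Klein bottle obtained from $\mathbb R^2$ by the identifications $(u,v)\sim(u+1,-v)\sim(u,v+1)$. At $x=(u,v)$,
$$4\pi t\,p_t(x,x)=\sum_{n\text{ even}}\sum_le^{-(n^2+l^2)/4t}+\sum_{n\text{ odd}}e^{-n^2/4t}\sum_le^{-(2v-l)^2/4t}.$$
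By Poisson summation, the last sum equals $\sqrt{4\pi t}\sum_je^{-4\pi^2j^2t}\cos(4\pi jv)$, which is strictly larger at $v=0$ than at $v=1/4$. Thus $b_0$ is not constant. The limiting design is therefore not uniform, although any two points have isometric neighborhoods. Taking the product with a circle multiplies $p_t(x,x)$ by a positive function of $t$, and gives the same conclusion for $m=3$.

So dimension four is the only one in which the limit is always both intrinsic and local.

### 5.2 The Gaussian Kernel

Li and Del Castillo (2019) use the Gaussian kernel in their experiments. We now take $K(x,y)=e^{-\kappa^2|x-y|^2}$, with any fixed $\kappa>0$.

Let $\mathcal M\subset\mathbb R^{2m}$ be the product of $m$ ellipses $(\alpha_j\cos\theta_j,\beta_j\sin\theta_j)$ of perimeter one, where $\alpha_j\ge\beta_j>0$. Every such product is isometric to $\mathbb R^m/\mathbb Z^m$. The $j$-th ellipse has speed
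$$v_j=(\alpha_j^2\sin^2\theta_j+\beta_j^2\cos^2\theta_j)^{1/2}.$$

**Proposition 5.** *Define $N$ by $N\log N=\log(1/\varepsilon)$. If $m\ge3$, then uniformly in $x$,*
$$\frac{d(x,\mu)}{N^{m-2}}\to b(x)=\frac1{(2\pi)^m\lambda}\int_{\sum_jv_j(x)|\zeta_j|\le1}\frac{d\zeta}{|\zeta|^2}.$$
*If $m=2$, then uniformly in $x$,*
$$d(x,\mu)-\frac{\log N}{2\pi\lambda}\to b(x)=\mathrm{const}-\frac1{4\pi^2\lambda}\int_0^{2\pi}\log\big(v_1(x)|\cos\omega|+v_2(x)|\sin\omega|\big)\,d\omega.$$

**Theorem 4 (Collapse Theorem).** *If all the ellipses are circles, then $\xi_\varepsilon=\mu$ for every $\varepsilon$. If none is a circle, then:*

1. *for $m=2$, $\xi_\varepsilon$ converges to a design different from $\mu$;*
2. *for $m\ge3$, $\xi_\varepsilon$ converges to the uniform distribution on the $2^m$ points $\theta\in\{0,\pi\}^m$.*

**Proof**

By uniqueness, $\xi_\varepsilon$ is invariant under the ambient isometries that preserve $\mathcal M$. This settles the case of circles. Now suppose that no ellipse is a circle. Since $b$ is strictly decreasing in each $v_j$, its set of maximizers is $\{0,\pi\}^m$.

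**(1)** The function $b$ is not constant, so Proposition 4 applies.

**(2)** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\int f^2d\mu$ relative to $Q_\mu$. Their sum is $\int d(\cdot,\mu)\,d\mu=O(N^{m-2})$. By the min–max principle, they are bounded by the eigenvalues of $(1+\lambda\Delta)^{-1}$, which tend to zero and do not depend on $\varepsilon$. Hence $\sum\sigma_i^2=o(N^{m-2})$.

Fix a positive continuous density $\rho$ and let $X=X(\rho\mu,\mu)$. Its eigenvalues are at least $\min\rho-1>-1$, so
$$\operatorname{Tr}\varphi(X)\le C\|X\|_{HS}^2\le C\sup|\rho-1|^2\sum\sigma_i^2=o(N^{m-2}).$$
Since $\Phi(\xi_\varepsilon)\ge\Phi(\rho\mu)$, two applications of (3) with $\eta=\mu$ give
$$\int d(\cdot,\mu)\,d\xi_\varepsilon\ge\int d(\cdot,\mu)\,\rho\,d\mu-o(N^{m-2}).$$
Thus $\liminf\int b\,d\xi_\varepsilon\ge\int b\rho\,d\mu$. As $\rho$ is arbitrary, every limit point of $\xi_\varepsilon$ is supported on the maximizers of $b$. Reflection symmetry makes their weights equal. ∎

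## 6 Conclusions

We have determined what remains of a Matérn ambient penalty as its weight vanishes. Up to dimension four, the limiting D-optimal design depends only on the metric and $\lambda_I$. From dimension five on, the embedding can move it almost anywhere. With the Gaussian kernel, an arbitrarily small isometric bending of a flat three-torus changes the limit from the uniform design to one with eight points. A small $\lambda_A$ is therefore not enough to make a design intrinsic.

Several questions remain open. Our results concern the continuum model and give weak convergence without rates, so it would be useful to let $\lambda_A$ decrease jointly with the spacing of a point cloud. We have treated G-optimal designs only for Matérn kernels with $m\ge4$. For the Gaussian kernel, we do not know the limit on a general submanifold.

## SUPPLEMENTARY MATERIAL

We use the calculus of classical pseudodifferential operators, including inverses and real powers of elliptic operators (Shubin, 2001), and three standard expansions. Let $e_j$ be real orthonormal eigenfunctions of $\Delta$, with eigenvalues $\tau_j$.

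**(F1)** For $y=\exp_xv$ near $x$,
$$p_t(x,y)\sim(4\pi t)^{-m/2}e^{-|v|^2/4t}\sum_it^iu_i(x,v),$$
with smooth coefficients, and the expansion may be differentiated. Here $u_0=1+\mathrm{Ric}(v,v)/12+O(|v|^3)$ and $u_1(x,0)=S(x)/6$ (Berline et al., 1992, Chapter 2). Also $|x-y|^2=|v|^2-|\mathrm{II}(v,v)|^2/12+O(|v|^5)$. Smolyanov et al. (2007) use these expansions to compare ambient Gaussians with heat kernels.

**(F2)** If $A$ is classical of order zero, and $\bar A(x)$ is the cosphere mean of its principal symbol, then (Sogge, 2014, Section 5.2, after polarization)
$$\sum_{\tau_j\le t}(Ae_j)(x)e_j(x)=\bar A(x)\frac{(t/4\pi)^{m/2}}{\Gamma(m/2+1)}+O\big(\langle t\rangle^{(m-1)/2}\big).$$

**(F3)** The Riesz mean $\mathcal R(t,x)=\frac16\sum_j(t-\tau_j)_+^3e_j(x)^2$ satisfies
$$\mathcal R(t,x)=(4\pi)^{-m/2}\Big[\frac{t^{m/2+3}}{\Gamma(m/2+4)}+\frac{S(x)}6\frac{t^{m/2+2}}{\Gamma(m/2+3)}\Big]+O\big(\langle t\rangle^{m/2+3/2}\big).$$
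See Hörmander (1968, Section 5), and Fulling (1999) for the relation of the coefficients to those of the heat kernel.

**Proof of Proposition 1:**

Regard $K$ as an operator on $L^2(\mu)$. Replacing the Gaussian in (4) by $p_t(x,y)$ gives the kernel of $\Lambda^{-2s}$. In both integrals, the region $t\ge1$ and the region away from the diagonal contribute smooth kernels.

After a cutoff near the diagonal, (F1) shows that the Gaussian minus the heat kernel equals $t^{1-m/2}\Psi(x,v/\sqrt t,\sqrt t)$. Here $\Psi(x,u,r)$ is smooth up to $r=0$ and Schwartz in $u$, and
$$\Psi(x,u,0)=(4\pi)^{-m/2}e^{-|u|^2/4}\Big[\frac{|\mathrm{II}(u,u)|^2}{48}-\frac{\mathrm{Ric}(u,u)}{12}-\frac S6\Big].$$
Up to a rapidly decreasing term, the Fourier transform in $v$ of the kernel of $K-\Lambda^{-2s}$ is therefore
$$\frac1{\Gamma(s)}\int_0^1t^se^{-\kappa^2t}\,\widehat\Psi(x,\sqrt t\,\zeta,\sqrt t)\,dt.$$
Taylor expansion in the last argument, and of $e^{-\kappa^2t}$, shows that this is a classical symbol of order $-2s-2$. Its principal part is $\Gamma(s)^{-1}\int_0^\infty t^s\widehat\Psi(x,\sqrt t\,\zeta,0)\,dt$.

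Averaging over rotations commutes with the Fourier transform. It replaces $\mathrm{Ric}(u,u)$ by $S|u|^2/m$, and $|\mathrm{II}(u,u)|^2$ by $\beta|u|^4$, where
$$\beta=\frac{|\vec H|^2+2|\mathrm{II}|^2}{m(m+2)}=\frac{3|\vec H|^2-2S}{m(m+2)}.$$
At a frequency of squared length $t$, the transforms of $(4\pi)^{-m/2}e^{-|u|^2/4}$ times $1$, $|u|^2$ and $|u|^4$ are
$$e^{-t},\qquad(2m-4t)e^{-t},\qquad\big[4m(m+2)-16(m+2)t+16t^2\big]e^{-t}.$$
Their integrals against $t^sdt/\Gamma(s)$ are $s$, $-4s(\nu+1)$ and $16s\nu(\nu+1)$. The cosphere mean of the principal symbol is thus
$$s\Big[\frac{\nu(\nu+1)\beta}3+\frac{(\nu+1)S}{3m}-\frac S6\Big]=s\Big[(\nu+1)\Omega-\frac S6\Big].$$

In particular, $K$ is elliptic of order $-2s$. It is positive and injective, because each Gaussian in (4) has a positive Fourier transform on $\mathbb R^D$. Hence $K^{-1}$ is positive and elliptic of order $2s$, and $\|f\|_K^2=\langle K^{-1}f,f\rangle$ on $\mathcal H_K=K^{1/2}L^2=H^s$. Finally,
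$$W=\Lambda^{2s}-K^{-1}=K^{-1}(K-\Lambda^{-2s})\Lambda^{2s}$$
has the stated order and mean symbol. ∎

**Proof of Proposition 2:**

Steps 1 and 2 hold for every $m\ge2$. Put $P=1+\lambda\Delta+\varepsilon\Lambda^{2s}$, so that $P^{-1}=F(\Delta)$. Direct differentiation gives $|F^{(i)}|\le C_i\langle t\rangle^{-i}F$.

*1. Quadratic forms in $k_x$.* Let $a\le s-1$ and $f=\langle t\rangle^aF^2$, so that $|f'|\le Cf/\langle t\rangle$. Let $A$ be classical of order $2a$. Integrating (F2) for $A\Lambda^{-2a}$ against $-f'$ gives
$$(AP^{-2})(x,x)=\bar A(x)\,\mathcal I[f]+O\big(\mathcal I[\langle t\rangle^{-1/2}f]\big).$$
In particular, $\|k_x\|_a^2\le C\,\mathcal I[\langle t\rangle^aF^2]$.

The identity $[P^{-1},A]=P^{-1}[A,P]P^{-1}$ gives
$$\langle Ak_x,k_x\rangle-(AP^{-2})(x,x)=\langle[A,P]P^{-1}k_x,k_x\rangle.$$
Moreover,
$$[A,P]P^{-1}=\big([A,\Delta]\Lambda^{-2}\big)\big(\lambda\Lambda^2P^{-1}\big)+\big([A,\Lambda^{2s}]\Lambda^{-2s}\big)\big(\varepsilon\Lambda^{2s}P^{-1}\big).$$
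In each product, the first factor is a fixed operator of order $2a-1$, and the second is uniformly bounded on every Sobolev space. The difference is therefore $O(\|k_x\|_{a-1/2}^2)$, and
$$\langle Ak_x,k_x\rangle=\bar A(x)\,\mathcal I[\langle t\rangle^aF^2]+O\big(\mathcal I[\langle t\rangle^{a-1/2}F^2]\big). \tag{12}$$

*2. An exact formula.* By Proposition 1, $Q_{\rho\mu}(f)=\langle Pf,f\rangle+V(f,f)$, where
$$V(f,h)=\int(\rho-1)fh\,d\mu-\varepsilon\langle Wf,h\rangle.$$
Substitute $f=k_x+h$ in (2) and use $\langle Pk_x,h\rangle=h(x)$. This gives
$$d(x,\rho\mu)=k_x(x)-V(k_x,k_x)+\sup_{h\ne0}\frac{V(k_x,h)^2}{Q_{\rho\mu}(h)}. \tag{13}$$
The first two terms together equal $2k_x(x)-Q_{\rho\mu}(k_x)$.

The Poincaré inequality gives $\|h\|_1^2+\varepsilon\|h\|_s^2\le CQ_{\rho\mu}(h)$, even if $\rho$ vanishes somewhere. Approximate $\rho$ uniformly within $\delta$ by a smooth function. Since $W$ maps $H^{s-2}$ to $H^{-s}$, the last term of (13) is at most
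$$C_\delta\|k_x\|_{-1}^2+C\delta^2\|k_x\|_0^2+C\varepsilon\|k_x\|_{s-2}^2. \tag{14}$$
For $\rho=1$, only the third term is needed.

*3. Scalar integrals.* Now let $m\ge4$. Then $B\to\infty$ by monotone convergence. Put $B_1=s\varepsilon\,\mathcal I[\langle t\rangle^{s-1}F^2]$, so that $\mathcal I[-F']=\lambda B+B_1$. We claim that
$$\frac{B_1}B\to\frac{\lambda s(m-4)}{2(\nu+1)}. \tag{15}$$

For $m=4$, this holds because
$$B_1\le C\int_0^\infty\frac{\varepsilon\langle t\rangle^{s-2}}{(1+\varepsilon\langle t\rangle^{s-1})^2}\,dt=O(1).$$
For $m\ge5$, substitute $t=(\lambda/\varepsilon)^{1/(s-1)}u$. After a common factor is removed, both integrands are dominated by $Cu^{m/2-3}/(1+u^{s-1})$. Put $z=u^{s-1}$ and $q=(m/2-2)/(s-1)\in(0,1)$. The limit of the ratio is then
$$\lambda s\,\frac{\int_0^\infty z^q(1+z)^{-2}dz}{\int_0^\infty z^{q-1}(1+z)^{-2}dz}=\frac{\lambda sq}{1-q},$$
which is (15).

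Integration by parts also gives $\mathcal I[F/t]=\mathcal I[-F']/(m/2-1)=O(B)$. So each of the functions
$$f=F^2,\qquad f=\varepsilon\langle t\rangle^{s-1}F^2,\qquad f=F/\langle t\rangle$$
is uniformly bounded and has $\mathcal I[f]=O(B)$. Splitting the integral at a large fixed $t$ and using $B\to\infty$, we get
$$\mathcal I[\langle t\rangle^{-1/2}f]=o(B). \tag{16}$$

*4. Conclusion.* Equations (12) and (16) give (6) for smooth $\psi$, and uniform approximation extends it to continuous $\psi$. Taking $A=W$ in (12) then gives
$$V(k_x,k_x)=B(\rho(x)-1)-B_1\big[(\nu+1)\Omega(x)-S(x)/6\big]+o(B).$$
By (14) and (16), the last term of (13) is $o(B)$, since $\delta$ is arbitrary. Finally, (F3) gives
$$k_x(x)=\int_0^\infty F^{(4)}(t)\,\mathcal R(t,x)\,dt=\mathcal I[F]+\frac{S(x)}6(\lambda B+B_1)+O\big(\mathcal I[\langle t\rangle^{-3/2}F]\big),$$
and the error is $o(B)$ by (16). Substituting in (13) and using (15) proves (7). ∎

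**Proof of Proposition 3:**

By (13) and (14) with $\rho=1$,
$$|d(x,\mu)-k_x(x)|\le C\varepsilon\|k_x\|_{s-1}^2\le C\,\mathcal I[\varepsilon\langle t\rangle^{s-1}F^2].$$
The function in brackets tends to zero pointwise and is at most $C\langle t\rangle^{-2}$. Since $m\le3$, the right side tends to zero.

Let $r(t,x)=O(\langle t\rangle^{m/2+2})$ be $\mathcal R(t,x)$ less its leading term in (F3), and put $F_0(t)=(1+\lambda t)^{-1}$. As $|F^{(4)}|\le C\langle t\rangle^{-5}$, dominated convergence gives, uniformly in $x$,
$$k_x(x)-\mathcal I[F]=\int_0^\infty F^{(4)}r\,dt\to\int_0^\infty F_0^{(4)}r\,dt.$$
Now $F_0(t)=\int_0^\infty e^{-z}e^{-\lambda zt}dz$ and
$$\int_0^\infty z^4e^{-zt}r(t,x)\,dt=p_z(x,x)-(4\pi z)^{-m/2}.$$
Fubini's theorem identifies the limit with (11). ∎

**Proof of Proposition 4:**

*1. Compression.* If $Z$ is a contraction, then
$$\operatorname{Tr}\varphi(Z^*XZ)\le\operatorname{Tr}\varphi(X). \tag{17}$$
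Indeed, the eigenvalues of $Z^*XZ$ are obtained from those of $X$ by a doubly substochastic matrix, and $\varphi$ is convex and nonnegative with $\varphi(0)=0$. In particular, $\operatorname{Tr}\varphi(X_E)$ increases with $E$.

*2. Limit points.* Let $\mathcal E_\varepsilon(\xi)=\operatorname{Tr}\varphi(X(\xi,\mu))$ and $b_\varepsilon=d(\cdot,\mu)-c_\varepsilon$. By (3), $\xi_\varepsilon$ maximizes $\int b_\varepsilon\,d\xi-\mathcal E_\varepsilon(\xi)$.

We have $Q_\mu=\mathcal D+\varepsilon\|\cdot\|_K^2$. The compression of $X(\xi,\mu)$ to a finite-dimensional $E\subset\mathcal H_K$ therefore has matrix $Z_\varepsilon X_E(\xi)Z_\varepsilon$, where $Z_\varepsilon$ is a symmetric contraction that tends to $I$ for fixed $E$. By (17),
$$\operatorname{Tr}\varphi(Z_\varepsilon X_E(\xi)Z_\varepsilon)\le\mathcal E_\varepsilon(\xi)\le\mathcal E(\xi).$$
For the second inequality, take $E$ spanned by finitely many eigenvectors of $X(\xi,\mu)$ and pass to the supremum.

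If $\xi_0$ is a limit point of $\xi_\varepsilon$, it follows that for every design $\xi$,
$$\int b\,d\xi_0-\operatorname{Tr}\varphi(X_E(\xi_0))\ge\int b\,d\xi-\mathcal E(\xi).$$
By the density of $\mathcal H_K$, this extends to all finite-dimensional $E\subset H^1\cap C(\mathcal M)$. Hence $\xi_0$ is a maximizer.

*3. Uniqueness.* Let $\xi\ne\xi'$ have finite $\mathcal E$, and choose a smooth $f$ with $\int f^2d\xi\ne\int f^2d\xi'$. For $E\ni f$, let $r_i$ be the eigenvalues of $I+X_E(\xi)$ relative to $I+X_E(\xi')$. Then
$$\tfrac12\operatorname{Tr}\varphi(X_E(\xi))+\tfrac12\operatorname{Tr}\varphi(X_E(\xi'))-\operatorname{Tr}\varphi\Big(X_E\big(\tfrac{\xi+\xi'}2\big)\Big)=\sum_i\log\frac{1+r_i}{2\sqrt{r_i}}.$$
The ratio $r\ne1$ of the two quadratic forms at $f$ lies between the smallest and the largest $r_i$. The sum is thus at least $\log\frac{1+r}{2\sqrt r}>0$, whatever $E$ is. Letting $E$ increase shows that $\mathcal E$ is strictly midpoint convex where it is finite. The maximizer is therefore unique, and $\xi_\varepsilon$ converges to it.

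*4. Uniformity.* If $b$ is constant, then $\mu$ is the maximizer, because $\mathcal E\ge0=\mathcal E(\mu)$. Otherwise let $\psi=b-\int b\,d\mu$ and $\xi=(1+t\psi)\mu$, for small $t>0$. Uniformly in $E$, we have $\|X_E(\xi)\|\le Ct$ and
$$\|X_E(\xi)\|_{HS}^2\le Ct^2\sum_j(1+\lambda\tau_j)^{-2}.$$
The series converges for $m\le3$, so $\mathcal E(\xi)=O(t^2)$. Since $\int b\,d(\xi-\mu)=t\int\psi^2d\mu>0$, the design $\mu$ is not the maximizer. ∎

**Proof of Proposition 5:**

We identify points with their angles, take Fourier coefficients $\hat f_k$ in these angles, and write $|k|=\sum_j|k_j|$. Let $\mathcal T_n$ be the real trigonometric polynomials with frequencies $|k|\le n$, and put
$$d_n(x)=\max_{0\ne f\in\mathcal T_n}\frac{f(x)^2}{\mathcal D(f)}=O(n^m).$$

*1. The ambient penalty acts as a cutoff.* The manifold is an invertible linear image of a product of unit circles. Comparing spectral densities on $\mathbb R^{2m}$, the kernel $K$ lies, in the positive definite order, between positive multiples of two kernels of the form $\prod_j\exp(2a\cos(\theta_j-\theta_j'))$ with $a>0$.

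The $l$-th Fourier coefficient of $e^{2a\cos\theta}$ is $\sum_{i\geq0}a^{|l|+2i}/(i!\,(|l|+i)!)$, which lies between $a^{|l|}/|l|!$ and $e^{a^2}a^{|l|}/|l|!$. Also $m^{-|k|}|k|!\le\prod_j|k_j|!\le|k|!$. Ordering the kernels reverses the order of their RKHS norms, so for some $C>1$,
$$\sum_kC^{-1-|k|}|k|!\,|\hat f_k|^2\le\|f\|_K^2\le\sum_kC^{1+|k|}|k|!\,|\hat f_k|^2.$$
In particular, $\mathcal H_K$ consists of smooth functions and contains every $\mathcal T_n$.

Fix $0<\delta<1$. For small $\varepsilon$, Stirling's formula gives
$$\varepsilon C^{1+|k|}|k|!\le e^{-N}\quad\text{if }|k|\le(1-\delta)N,\qquad\varepsilon C^{-1-|k|}|k|!\ge e^{|k|}\quad\text{if }|k|>(1+\delta)N.$$
The first bound gives $Q_\mu\le(1+Ce^{-N})\mathcal D$ on $\mathcal T_{(1-\delta)N}$. By the second, if $Q_\mu(f)=1$, then the part of $f$ with frequencies above $(1+\delta)N$ has $C^1$ norm $O(e^{-N/4})$. Therefore
$$d_{(1-\delta)N}(x)-o(1)\le d(x,\mu)\le d_{(1+\delta)N}(x)+o(1).$$
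Since $\delta$ is arbitrary, it suffices to prove the stated limits for $d_n(x)$, with $n$ in place of $N$.

*2. Truncating the Green function.* Let $G$ be the kernel of $(1+\lambda\Delta)^{-1}$ with respect to $d\mu=v\,d\theta$, where $v=\prod_jv_j$. Write $G(x,\theta)=\sum_kq(x,k)e^{ik\cdot(\theta-x)}$ and $|k|_x^2=\sum_jk_j^2/v_j(x)^2$. The operator is classical of order $-2$, so
$$q(x,k)=\frac{e^{ik\cdot x}}{(2\pi)^m}\Big[(1+\lambda\Delta)^{-1}\frac{e^{-ik\cdot\theta}}v\Big](x)=\frac1{(2\pi)^m\lambda\,v(x)|k|_x^2}+O(|k|^{-3}). \tag{18}$$

Let $f\in\mathcal T_n$ be the Fourier truncation of $G(x,\cdot)$. By (18), $\mathcal D(f)=O(n^{m-2}\log n)$. For $h\in\mathcal T_n$, put
$$r(h)=h(x)-\mathcal D(f,h)=\mathcal D(G(x,\cdot)-f,h).$$
The bilinear form $\mathcal D$ has smooth coefficients, so
$$|\mathcal D(e^{ik\cdot\theta},e^{il\cdot\theta})|\le C(1+|k|)(1+|l|)(1+|k+l|)^{-m-2}.$$
Summing over $|k|>n$ and applying Cauchy–Schwarz gives
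$$|r(h)|\le\frac Cn\sum_{|l|\le n}\frac{(1+|l|)\,|\hat h_l|}{(1+n-|l|)^2}\le Cn^{(m-3)/2}\,\mathcal D(h)^{1/2}.$$
Completing the square as in (13), we conclude that
$$d_n(x)=f(x)+r(f)+\max_{0\ne h\in\mathcal T_n}\frac{r(h)^2}{\mathcal D(h)}=\sum_{|k|\le n}q(x,k)+o(n^{m-2}).$$

*3. Evaluating the sum.* For $m\ge3$, the result follows from (18) by a Riemann sum in the variables $\zeta_j=k_j/(nv_j(x))$, since $|\zeta|^{-2}$ is integrable at the origin.

For $m=2$, the same substitution gives
$$\sum_kq(x,k)\Big[\mathbf 1_{\{|k|\le n\}}-e^{-|k|_x^2/n^2}\Big]\to\frac1{4\pi^2\lambda}\int\frac{\mathbf 1_{\{v_1|\zeta_1|+v_2|\zeta_2|\le1\}}-e^{-|\zeta|^2}}{|\zeta|^2}\,d\zeta,$$
where $|\zeta|$ is the Euclidean norm. In polar coordinates, the right side is $b(x)$ up to an additive constant.

It remains to evaluate the subtracted sum. It equals $\mathbb E\,G(x,x+Z/n)$, where the $Z_j$ are independent centered normal variables with variances $2/v_j(x)^2$. On a flat two-torus,
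$$G(x,y)=-\frac{\log\operatorname{dist}(x,y)}{2\pi\lambda}+c_0+o(1)\qquad\text{as }y\to x,$$
with $c_0$ independent of $x$. The event $|Z|>\sqrt n$ contributes $o(1)$, because $G(x,\cdot)$ is integrable and the density of $x+Z/n$ on that event is exponentially small. On its complement,
$$\operatorname{dist}(x,x+Z/n)=n^{-1}\big(v_1(x)^2Z_1^2+v_2(x)^2Z_2^2\big)^{1/2}\big(1+O(n^{-1/2})\big).$$
The law of $(v_1(x)Z_1,v_2(x)Z_2)$ does not depend on $x$. Hence the subtracted sum is $(2\pi\lambda)^{-1}\log n+\mathrm{const}+o(1)$, uniformly in $x$. ∎
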